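# Sharp Rates for Data-Dependent Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Warping a kernel with a graph Laplacian is a standard way to exploit unlabeled data, and random Fourier features make it affordable at scale. The existing guarantee for this approximation contains two undetermined constants, so it does not say how many features are needed. We determine the worst-case error up to constant factors. It is governed by the *energy* $\tau=\alpha\operatorname{tr}(KL)$, where $K$ is the Gram matrix, $L$ the Laplacian and $\alpha$ its weight. For the Gaussian kernel with $N$ points and $d$ features, the worst-case expected operator norm error, divided by $N$, has order $\min\{1,\sqrt{\tau\log\tau/d}\}$. We also find the exact order for every Matérn kernel of smoothness $\nu>1$. There $\tau^{\nu/(\nu-1)}$ features are needed, and the Monte Carlo rate is lost when $\nu\le2$. Finally, we give a graph-guided sampler with error $O(\sqrt{\tau/d})$ for all these kernels, and prove that every unbiased Fourier scheme needs on the order of $\tau$ features in the worst case.

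## 1 Introduction

Semi-supervised kernel methods use unlabeled points to decide which functions count as smooth. The construction of Sindhwani, Niyogi and Belkin [1] does this by replacing a Gram matrix $K$ with a warped matrix $\widetilde K$, defined through a penalty $M$ built from a neighborhood graph. Ionescu, Popa and Sminchisescu [2] made it scalable. They substitute a random feature approximation $\widehat K$ [3] for $K$, and show that the resulting matrix $\overline K$ requires only a $d\times d$ inversion. Their guarantee (Lemma 3 of [2] and Proposition 3 of its appendix) is

$$\mathbb E\|\overline K-\widetilde K\|\le(1+R)(1+T)\left(\sqrt{\frac{3N^2\log N}{d}}+\frac{2N\log N}{d}\right),\tag{1}$$

where $R\ge\mathbb E\|\widehat KM(I+\widehat KM)^{-1}\|$ and $T\ge\|(I+MK)^{-1}MK\|$.

The whole effect of the warping is contained in $R$ and $T$, and [2] leaves the resulting convergence rate open. The question matters because the method runs in linear time only if $d$ can stay bounded as $N$ grows.

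In this paper we replace $R$, $T$ and $\log N$ by an explicit function of one number, computable in a pass over the edges of the graph. We then show that this function is optimal, using the same normalized nearest neighbor Laplacians as the algorithm of [2].

### 1.1 Related Work

Approximation of the unwarped kernel is well understood, both uniformly [4] and in operator norm [5]. Kernel derivatives are treated in [6]. Avron et al. [7] show that, up to logarithms, $N/\lambda$ plain Fourier features are sufficient and sometimes necessary for a spectral approximation of $K+\lambda I$. The ridge that matches the warping is $\lambda=1/\|M\|$, which leads to $N\|M\|$ features. Importance sampling can lower this count to an effective dimension of $K$ [7, 8, 9]. From this line of work we take the idea of reweighting frequencies, and the observation in [7] that data on a grid can expose undersampled high frequencies.

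The map $K\mapsto\widetilde K$ is also the covariance update of the Kalman filter. In our notation, Kwiatkowski and Mandel [10, Lemma 4.4] prove

$$\|\overline K-\widetilde K\|\le(1+\|M\|\|K\|)(1+\|M\|\|\widehat K\|)\,\|\widehat K-K\|.$$

Dimension-free bounds for Gaussian ensembles appear in [11], and these also deteriorate as $\|M\|$ grows. The downward bias of the sampled update is well known in filtering (see e.g. [12]), and our Proposition 2 is an identity of the kind used there. All the bounds just described involve $\|M\|$, which can be arbitrarily large at fixed energy.

Landmark methods are an alternative to random features for Laplacian regularization [13, 14]. We know of no earlier matching upper and lower bounds for the approximation in [2].

### 1.2 Outline and Contributions

Notation is set in §2. The main result, Theorem 1 in §3.1, gives the exact worst-case rate. The same subsection proves the two general lemmas behind it, which hold for any positive semidefinite $M$. In §3.2 we use the edge structure of the Laplacian to control the penalty of a random feature. In §3.3 this leads to a better sampler, whose dependence on the energy is optimal (Theorem 6). Two examples in §4 separate our bounds from the earlier ones. The longer proofs are in the Appendix.

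## 2 Kernels and Features

Throughout, $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbb E[X;\mathcal B]=\mathbb E[X1_{\mathcal B}]$.

### 2.1 Fourier Features

A continuous translation-invariant kernel on $\mathbb R^p$ with $k(x,x)=1$ can be written as

$$k(x,x')=\mathbb E\,\phi(x)\phi(x'),\qquad \phi(x)=\sqrt2\cos(\omega^\top x+b).$$

Here $\omega$ follows the spectral measure $\mu$, and $b$ is independent and uniform on $[0,2\pi]$. For data $x_1,\dots,x_N$ put $\varphi=(\phi(x_1),\dots,\phi(x_N))^\top$, so that $K=\mathbb E\varphi\varphi^\top$. With independent copies $\varphi_1,\dots,\varphi_d$, let $\Phi=d^{-1/2}(\varphi_1,\dots,\varphi_d)$ and $\widehat K=\Phi\Phi^\top$.

Our sharp results concern the kernels

$$k_\nu(x,x')=\mathbb E\,e^{-V\|x-x'\|^2/2},\qquad 1<\nu\le\infty .$$

The Gaussian kernel is the case $\nu=\infty$, with $V=1$. The Matérn kernel of smoothness $\nu<\infty$ has $V=2\nu/\chi^2_{2\nu}$. In both cases $\omega=\sqrt V\xi$ with $\xi\sim\mathcal N(0,I_p)$ independent of $V$, and $m=\mathbb EV\in[1,\infty)$. Other bandwidths are obtained by rescaling the data.

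### 2.2 Warped Kernels and Their Energy

For $M\succeq0$, the kernel of [1] and its approximation in [2] are

$$\widetilde K=K(I+MK)^{-1},\qquad \overline K=\widehat K(I+M\widehat K)^{-1}=\Phi(I+\Phi^\top M\Phi)^{-1}\Phi^\top.\tag{2}$$

They satisfy $0\preceq\widetilde K\preceq K$ and $0\preceq\overline K\preceq\widehat K$.

As in [2], two distinct points are joined if either is among the $q$ nearest neighbors of the other, with weight $W_{ij}=e^{-\|x_i-x_j\|^2/2\sigma^2}$. With $D$ the degree matrix, set

$$L=I-D^{-1/2}WD^{-1/2},\qquad M=\alpha L^c,$$

where $\alpha>0$ and $c\ge1$ is an integer. An *instance* is a finite set of distinct points together with a value of $\alpha$. Its *energy* is

$$\alpha\operatorname{tr}(KL)=\alpha\,\mathbb E\,\varphi^\top L\varphi .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\nu$ and $c$.

## 3 Sharp Analysis of the Data-Dependent Approximation

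### 3.1 Approximation Error

Let $\operatorname{Err}(\tau,d)$ be the supremum of $N^{-1}\mathbb E\|\overline K-\widetilde K\|$ over all instances in $\mathbb R^p$, of any size $N$, with energy at most $\tau$. Define

$$d_*=\begin{cases}\tau\log\tau,&\nu=\infty,\\ \tau^{\nu/(\nu-1)},&\nu<\infty,\end{cases}\qquad\quad \Psi_\nu(x)=\begin{cases}\sqrt x,&2<\nu\le\infty,\\ \sqrt{x\log(e/x)},&\nu=2,\\ x^{1-1/\nu},&1<\nu<2.\end{cases}$$

**Theorem 1** *Fix $\nu\in(1,\infty]$, $p\ge3$, $q\ge1$, $c\ge1$ and $\sigma>0$. There is $\tau_0=\tau_0(\nu)$ such that for all $\tau\ge\tau_0$ and $d\ge1$,*

$$\operatorname{Err}(\tau,d)\asymp\Psi_\nu\big(\min\{1,d_*/d\}\big).\tag{3}$$

*The upper bound also holds in Frobenius norm, for all $p\ge1$ and $\tau\ge2$, and for the normalized or unnormalized Laplacian of any graph with nonnegative weights.*

For the Gaussian kernel and small $\epsilon$, therefore, $\Theta(\epsilon^{-2}\tau\log\tau)$ features are necessary and sufficient to guarantee error $\epsilon N$. The count is $\Theta(\epsilon^{-2}\tau^{5/3})$ for Matérn-5/2 and $\Theta(\epsilon^{-3}\tau^3)$ for Matérn-3/2.

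The proof, completed in the Appendix, starts from a second-order expansion whose remainder has a sign. Write

$$S=(I+KM)^{-1},\qquad E=\widehat K-K,\qquad\psi=S\varphi,\qquad G=1+\varphi^\top M\varphi .$$

**Proposition 2** *For every $M\succeq0$,*

$$SES^\top-SEMES^\top\;\preceq\;\overline K-\widetilde K\;\preceq\;SES^\top.\tag{4}$$

**Proof** Let $\widehat S=(I+\widehat KM)^{-1}$. Then $\overline K=\widehat S\widehat K$ and $\widetilde K=KS^\top$, so

$$\overline K-\widetilde K=\widehat S\big[\widehat K(I+MK)-(I+\widehat KM)K\big]S^\top=\widehat SES^\top .$$

Substitute $\widehat S=S-SEM\widehat S$. The claim follows because $M\widehat S=M^{1/2}(I+M^{1/2}\widehat KM^{1/2})^{-1}M^{1/2}$ lies between $0$ and $M$. ∎

The norm of $S$ can be very large. The next lemma avoids it by estimating only the action of $S$ on a random feature.

**Lemma 3** *Let $M\succeq0$, and let $\varphi$ be any random vector in $\mathbb R^N$ with $\mathbb E\varphi\varphi^\top=K$, $\operatorname{tr}K=N$ and $\|\varphi\|^2\le4N$. Then $\|\overline K-\widetilde K\|_F\le5N$, and for $0<t\le s\le\infty$,*

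$$\frac{\mathbb E\|\overline K-\widetilde K\|_F}{N}\le5\sqrt{\frac{t+5\,\mathbb E[G^2;\,t<G\le s]}{d}}+20\,\mathbb E[G;\,G>s].\tag{5}$$

**Proof** With $B=K^{1/2}MK^{1/2}$ we have $SK^{1/2}=K^{1/2}(I+B)^{-1}$. Hence

$$\mathbb E\psi\psi^\top=K^{1/2}(I+B)^{-2}K^{1/2}\preceq K,\qquad \widetilde KM\widetilde K=K^{1/2}B(I+B)^{-2}K^{1/2}\preceq K/4 .$$

Since $\psi=\varphi-\widetilde KM\varphi$, the second relation gives $\|\psi\|\le2\sqrt N+\frac12\sqrt{N\varphi^\top M\varphi}$. So $u=\|\psi\|^2/N$ satisfies

$$\mathbb Eu\le1,\qquad u\le5G.\tag{6}$$

Next, $\|\overline K-\widetilde K\|_F\le\operatorname{tr}\widehat K+\operatorname{tr}K\le5N$. By (4), the matrix $SES^\top-(\overline K-\widetilde K)$ is positive semidefinite with trace at most $\|SEM^{1/2}\|_F^2$. Using $\min\{5N,x^2\}\le\sqrt{5N}\,x$ for $x\ge0$, we obtain

$$\|\overline K-\widetilde K\|_F\le\|SES^\top\|_F+\sqrt{5N}\,\|SEM^{1/2}\|_F .$$

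The two terms are norms of centered averages of $d$ independent copies of $\psi\psi^\top$ and of $\sqrt{5N}\,\psi(M^{1/2}\varphi)^\top$. By (6), both random matrices have Frobenius norm at most $N\sqrt{5uG}\le5NG$. Split each according to whether $G\le s$. Bound the first part by its variance and the second by the triangle inequality. Each term then has expectation at most

$$N\sqrt{5\,\mathbb E[uG;\,G\le s]/d}+10N\,\mathbb E[G;\,G>s].$$

Finally, (6) gives $\mathbb E[uG;G\le s]\le t+5\,\mathbb E[G^2;t<G\le s]$. ∎

Taking $t=s=1+2N\|M\|$ already gives an explicit bound for plain Fourier features, valid for every kernel of §2.1 and every $M\succeq0$:

$$\mathbb E\|\overline K-\widetilde K\|_F\le5N\sqrt{(1+2N\|M\|)/d}.\tag{7}$$

The lemma also covers test points $x,x'$. Append $N$ copies of each to the data and pad $M$ with zeros. This leaves $G$ unchanged, so the expected absolute error of the warped kernel at $(x,x')$ is at most three times the right side of (5).

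For lower bounds we use the right half of (4): the remainder cannot cancel a downward fluctuation of the linear term.

**Lemma 4** *Let $v\in\mathbb R^N$ and $r=v^\top\psi$. Let $h=h(\omega,b)$ take values in $[0,1]$ and satisfy $\mathbb Eh^2\le1/d$. Then*

$$\|v\|^2\,\mathbb E\|\overline K-\widetilde K\|\ge\tfrac18\big(\mathbb E[r^2h]-2\,\mathbb Er^2\,\mathbb Eh\big).$$

**Proof** Let $r_j,h_j$ be the values of $r,h$ at the $j$th sample. The variable $\Delta=v^\top SES^\top v=\frac1d\sum_j(r_j^2-\mathbb Er^2)$ has mean zero. By (4), the left side is at least $\mathbb E\max\{-\Delta,0\}=\frac12\mathbb E|\Delta|$. By independence,

$$\mathbb E|\Delta|\ge\big|\mathbb E\,\Delta e^{\mathrm i\sum_jh_j}\big|=\big|\mathbb E(r^2-\mathbb Er^2)e^{\mathrm ih}\big|\cdot\big|\mathbb Ee^{\mathrm ih}\big|^{d-1}.$$

The last factor is at least $(1-\frac1{2d})^{d-1}\ge\frac12$. In the first factor, take the imaginary part and use $h/2\le\sin h\le h$. ∎

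### 3.2 Local Control of the Feature Penalty

To apply Lemma 3 we need the tail of $G$. The Laplacian form is a sum over edges $e=\{i,j\}$,

$$f^\top Lf=\sum_e(a_ef_i-a'_ef_j)^2,\qquad a_e=\sqrt{W_{ij}/D_{ii}},\quad a_e'=\sqrt{W_{ij}/D_{jj}}.$$

In the unnormalized case $a_e=a'_e=\sqrt{W_{ij}}$. Let $\theta_e$ be a unit vector along $x_i-x_j$, and define

$$\tau_e=(a_e-a_e')^2+2a_ea_e'\big(1-k_\nu(x_i,x_j)\big),\qquad\Sigma=\frac{\sum_e\tau_e\theta_e\theta_e^\top}{\sum_e\tau_e}.\tag{8}$$

Then $\sum_e\tau_e=\operatorname{tr}(KL)$ and $\operatorname{tr}\Sigma=1$.

**Lemma 5** *Let $C_0=4/(1-\mathbb Ee^{-V/2})$. If the energy is at most $\tau$, then for all $\omega$ and $b$,*

$$\varphi^\top M\varphi\le2^{c-1}C_0\,\tau\,(1+\omega^\top\Sigma\omega).$$

*For the unnormalized Laplacian we take $c=1$, here and in Theorem 1.*

**Proof** An edge of length $l$ contributes to $\varphi^\top L\varphi$ at most

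$$2\big|a_ee^{\mathrm i\omega^\top x_i}-a_e'e^{\mathrm i\omega^\top x_j}\big|^2=2(a_e-a'_e)^2+4a_ea_e'\big(1-\cos(l\,\theta_e^\top\omega)\big).$$

We have $1-\cos(lz)\le2\min\{1,l^2\}(1+z^2)$. The function $1-k_\nu$ is increasing and concave in $l^2$ and vanishes at $0$, so it is at least $(1-\mathbb Ee^{-V/2})\min\{1,l^2\}$. The contribution is therefore at most $C_0\tau_e(1+(\theta_e^\top\omega)^2)$. Sum over the edges, and use $L^c\preceq2^{c-1}L$, which holds because the normalized Laplacian has norm at most $2$. ∎

### 3.3 An Edge-Guided Sampling Algorithm

By Lemma 5, a feature has a large penalty only if $\omega^\top\Sigma\omega$ is large. We therefore sample such frequencies more often and scale them down, using the density

$$w(\omega)=\tfrac12\big(1+\omega^\top\Sigma\omega/m\big)$$

with respect to $\mu$.

**Algorithm 1** Edge-guided data-dependent features

**Require:** the data, $L$, $\alpha$, $c$, $\nu$, $d$

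**Ensure:** $\widetilde\Phi$ with $\overline K=\widetilde\Phi\widetilde\Phi^\top$

1. Compute the $\tau_e$ in (8).
2. Independently for each of the $d$ columns of $\Phi$:
   - Draw $\xi$, $V$ and $b$ as in §2.1.
   - With probability $1/2$, modify them as follows. Pick an edge $e$ with probability proportional to $\tau_e$. Replace the component of $\xi$ along $\theta_e$ by $\pm\sqrt{\chi_3^2}$, with a random sign. If $\nu<\infty$, redraw $V$ as $2\nu/\chi^2_{2\nu-2}$.
   - Set $\omega=\sqrt V\xi$ and use the column $\varphi/\sqrt{d\,w(\omega)}$.
3. Return $\widetilde\Phi=\Phi(I+\Phi^\top M\Phi)^{-1/2}$.

Given the projections $\omega^\top x_i$, one pass over the edges evaluates $w(\omega)$. The cost added to the algorithm of [2] is thus $O(Nq(p+d))$.

To state optimality, call $\Phi$ an *unbiased Fourier scheme* if its columns are the values on the data of $d$ random sinusoids $a_j\cos(\omega_j^\top x+b_j)$, and $\mathbb E\Phi\Phi^\top=K$. The joint law of the sinusoids is arbitrary and may depend on the instance. This includes leverage score sampling and coupled frequencies.

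**Theorem 6** *Let $\nu\in(1,\infty]$ and $\tau>0$.*

1. *On every instance of energy at most $\tau$, Algorithm 1 satisfies*
$$\mathbb E\|\overline K-\widetilde K\|_F\le5N\sqrt{(1+2^cC_0m\,\tau)/d}.$$
2. *For $p\ge3$ and any $q,c,\sigma$, there is an instance of energy at most $\tau$ on which every unbiased Fourier scheme with $d\le\tau/200$ has $\mathbb E\|\overline K-\widetilde K\|\gtrsim N$.*

**Proof of part 1** Given $e$, the modification in step 2 multiplies the law of $(V,\xi)$ by $V(\theta_e^\top\xi)^2/m=(\theta_e^\top\omega)^2/m$. Hence $\omega$ has law $w\mu$, and $\varphi/\sqrt w$ has second moment matrix $K$. Its squared norm is at most $4N$ because $w\ge\frac12$. By Lemma 5 its penalty $\varphi^\top M\varphi/w$ is at most $2^cC_0m\tau$. Apply Lemma 3 with $t=s=1+2^cC_0m\tau$. ∎

Part 2 is proved in Appendix E.

## 4 Examples

Both examples below are analytical. In each, the energy stays bounded while the quantities in earlier guarantees diverge.

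### 4.1 Points on a Circle

Take $N$ equally spaced points on the unit circle, with $q=2$, $c=1$ and $\alpha=N$. This scaling gives the penalty a nontrivial limit: $f^\top Mf\to\pi\int(f')^2$ for smooth $f$. The energy is $N^2(1-k_\nu(x_1,x_2))\le2\pi^2m$. By Theorem 1, error $\epsilon N$ is reached with a number of features independent of $N$. In contrast, $N\|M\|$ and $\|K\|\|M\|$, which govern the bounds from [7, 10], both have order $N^2$.

### 4.2 Two Close Pairs

Take the points $0,\varepsilon,1,1+\varepsilon^2$ on a line, with $q=c=1$ and $\alpha=\varepsilon^{-2}$. As $\varepsilon\to0$, the energy tends to $m$ and the penalty tends to $f'(0)^2$. A rank-one computation gives

$$\varepsilon\,(\widetilde KM)_{31}\to-\frac{\mathbb E[Ve^{-V/2}]}{1+m}\ne0 .$$

Since $T\ge\|M\widetilde K\|$, the right side of (1) diverges for every fixed $d$. The bounds of Theorems 1 and 6 do not depend on $\varepsilon$.

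## 5 Conclusions

We determined the worst-case error of the data-dependent kernel approximation of [2] as a function of the energy and the number of features, for the Gaussian kernel and all Matérn kernels with $\nu>1$. Plain sampling needs a number of features that is superlinear in the energy. Sampling along graph edges makes it linear, which is optimal among unbiased Fourier schemes at a small constant accuracy.

The lower bounds are worst-case statements, and particular datasets can be easier. For $\nu\le2$ the hard instance must change with $d$, as (7) shows. We leave open the rate of plain features for $\nu\le1$, the lower bounds for $p\le2$, and the best joint dependence on energy and accuracy over all samplers.

# Appendix

Section A proves the upper bound of Theorem 1, and Sections B–D prove the lower bound. Section E completes the proof of Theorem 6.

## A Upper Bound in Theorem 1

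For $d\le d_*$, use $\|\overline K-\widetilde K\|_F\le5N$. Now let $d>d_*$ and put $Y=\xi^\top\Sigma\xi$. Lemma 5 gives $G\le C\tau(1+VY)$ with $C=C(\nu,c)$. Since $\operatorname{tr}\Sigma=1$, Jensen's inequality gives $\mathbb Ee^{Y/4}\le\mathbb Ee^{\xi_1^2/4}=\sqrt2$.

*Gaussian kernel.* Here $V=1$, so $\mathbb E[G^2;G>t]\lesssim\tau^2e^{-t/(8C\tau)}$. Apply (5) with $t=8C\tau\log\tau$ and $s=\infty$.

*Matérn kernels.* Define

$$\lambda=(d/d_*)^{1/\nu},\qquad Q=1+\int_1^\lambda u^{1-\nu}\,du .$$

Evaluating the integral in the three ranges of $\nu$ shows that

$$Q\gtrsim\lambda^{2-\nu},\qquad\sqrt{Qd_*/d}\asymp\Psi_\nu(d_*/d).\tag{9}$$

We have $\Pr(V>x)\lesssim x^{-\nu}$ for all $x>0$. Also $Y$ is independent of $V$, with $\mathbb EY^\nu\lesssim1$. Hence $\Pr(G>x)\lesssim(\tau/x)^\nu$, which reads $\Pr(G>ud_*)\lesssim u^{-\nu}/d_*$.

Take $t=d_*$ and $s=\lambda d_*$. Integrating the tail gives

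$$\mathbb E[G^2;t<G\le s]\lesssim d_*Q,\qquad\mathbb E[G;G>s]\lesssim\lambda^{1-\nu}\lesssim\sqrt{Qd_*/d}.$$

The bound follows from (5) and (9). ∎

## B Derivative Penalties from Nearest Neighbor Graphs

We work in the real Hilbert space $\mathcal H$ of square-integrable functions of $(\omega,b)$, and write $(g\otimes g)f=\langle g,f\rangle g$. Since $\mathbb E\|\omega\|^2<\infty$, the map $x\mapsto\phi(x)\in\mathcal H$ is Lipschitz and differentiable. Let $e_1,e_2,e_3$ be the first coordinate vectors of $\mathbb R^p$. For $\delta>0$ set

$$y_\delta=\tfrac12\big(\phi(\delta e_3)-\phi(-\delta e_3)\big)=-\sqrt2\,\sin(\delta\omega_3)\sin b,\qquad\|y_\delta\|\le1 .$$

From here on, $\omega_1,\omega_2,\omega_3$ denote coordinates of $\omega$.

**Lemma 7** *Let $z_1,\dots,z_n$ be distinct points of the line $\mathbb Re_1$. Let $g_j=\theta_j^\top\nabla\phi(z_j)$ with $\theta_j\in\mathbb R^p\setminus\{0\}$, and let $A=\sum_jg_j\otimes g_j$. There are instances of size $N=3n(q+1)$, indexed by $\varepsilon$, and a fixed $v\in\mathbb R^N$ with $\|v\|^2=3/(2N)$, such that as $\varepsilon\to0$,*

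$$\limsup\alpha\operatorname{tr}(KL)\le\operatorname{tr}A,\qquad v^\top\varphi\to y_\delta,\qquad v^\top\psi\to(I+A)^{-1}y_\delta\quad\text{in }\mathcal H .$$

**Proof** Fix a unit vector $\mathbf s=(s_0,\dots,s_q)$ with distinct entries that sum to zero. For each $j=1,\dots,n$, the data contain an *active* cluster $\{z_j+\varepsilon s_i\theta_j\}_{i=0}^q$ and two *passive* clusters $\{\pm\delta e_3+(j\varepsilon+\varepsilon^2s_i)e_1\}_{i=0}^q$. Put $\alpha=\varepsilon^{-2}(q/(q+1))^c$. Let $v$ equal $\pm3/(2N)$ on the passive points near $\pm\delta e_3$, and $0$ elsewhere. Then $v^\top\varphi\to y_\delta$.

For small $\varepsilon$, the $q$ nearest neighbors of a point are the other members of its cluster. The graph is thus a disjoint union of cliques with weights $1+O(\varepsilon^2)$. Each block of $L$ converges to $\frac{q+1}q$ times the projection onto $\mathbf 1^\perp$. Each block also annihilates the vector $\mathbf 1_\varepsilon=(D/q)^{1/2}\mathbf 1=\mathbf 1+O(\varepsilon^2)$ on its cluster.

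We may therefore subtract $\phi(z)\mathbf 1_\varepsilon$ from a block of $\varphi$, where $z$ is the center of the cluster, without changing $M^{1/2}\varphi$. After division by $\varepsilon$, the difference tends to $g_j\mathbf s$ on the $j$th active cluster and to $0$ on the passive ones. Hence, entrywise in $\mathcal H$,

$$M^{1/2}\varphi\to g_j\mathbf s\ \text{ on the $j$th active cluster},\qquad M^{1/2}\varphi\to0\ \text{ on passive clusters}.\tag{10}$$

The same argument with $L^{1/2}$ in place of $L^{c/2}$ gives $\alpha\operatorname{tr}(KL)\to(q/(q+1))^{c-1}\operatorname{tr}A$.

Define $\mathcal F:\mathbb R^N\to\mathcal H$ by $\mathcal Fa=a^\top\varphi$, so that $\mathcal F^*\mathcal F=K$. By (10), $\mathcal FM\mathcal F^*\to A$ in norm. Therefore

$$v^\top\psi=\mathcal F(I+MK)^{-1}v=(I+\mathcal FM\mathcal F^*)^{-1}\mathcal Fv\to(I+A)^{-1}y_\delta .\qquad∎$$

## C A Penalty That Moves Mass to Rare Frequencies

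We now build a penalty $A$ for which a constant share of the squared norm of $(I+A)^{-1}y_1$ lies on the rare event $|\omega_1|>\Omega$.

Let $\gamma$ be the density of $\omega_1$, which is standard normal or Student with $2\nu$ degrees of freedom. Put

$$\rho(t)=\gamma(t)\,\mathbb E[(\omega_1+\omega_2)^2\mid\omega_1=t].$$

The conditional mean $\mathbb E[V\mid\omega_1=t]$ is $1$ for $\nu=\infty$ and $(2\nu+t^2)/(2\nu-1)$ otherwise. In both cases $\rho$ is a constant multiple of $(1+t^2)\gamma(t)$.

For large $\Omega$, let $\ell=1/\Omega$ if $\nu=\infty$ and $\ell=\Omega/2$ otherwise. Then $\rho\asymp\rho(\Omega)$ on $[\Omega-\ell,\Omega+\ell]$. Define

$$\kappa(\Omega)=\frac1{\ell\rho(\Omega)}\asymp\begin{cases}e^{\Omega^2/2}/\Omega,&\nu=\infty,\\ \Omega^{2\nu-2},&\nu<\infty.\end{cases}\tag{11}$$

**Lemma 8** *There are $\Omega_0$ and $C_1$, depending only on $\nu$, with the following property. For $\Omega\ge\Omega_0$ there is an operator $A$, a countable sum of terms as in Lemma 7 at distinct points, with $\operatorname{tr}A\le C_1\kappa(\Omega)$, such that $r=(I+A)^{-1}y_1$ satisfies*

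$$\mathbb E[r^2;\,|\omega_1|>\Omega]\gtrsim1 .$$

*If $\nu<\infty$, then also $\mathbb E[r^2;\,\omega_1^2>u\Omega^2]\gtrsim u^{1-\nu}$ for all $u\ge1$.*

**Proof** *Step 1: a periodic function.* Let

$$P(t)=\sum_{n\in\mathbb Z}\rho(t+2n\Omega),\qquad H=1/P,\qquad H_*=1/\rho(\Omega).$$

For $|t|\le\Omega$ and $n\ne0$ we have $|t+2n\Omega|\ge(2|n|-1)\Omega$. The terms with $n\neq0$ therefore contribute $O(\rho(\Omega))$ to $P$ and $O(\rho(\Omega)/\ell)$ to $P'$; the series converge because $\nu>1$. For $\Omega_0$ large, $\rho\ge\rho(\Omega)$ on $[-\Omega,\Omega]$. On this interval we thus have

$$H\asymp1/\rho,\qquad H\le H_*,\qquad |H'|\lesssim|\rho'|/\rho^2+H/\ell .$$

For $\nu=\infty$ this gives $H\asymp e^{t^2/2}/(1+t^2)$ and $|H'|\lesssim\Omega H$. For $\nu<\infty$ it gives $H\asymp(1+|t|)^{2\nu-1}$ and $|H'|\lesssim H_*/\Omega$. In both cases,

$$J:=\int_{-\Omega}^\Omega H\asymp\ell H_*,\qquad\int_{-\Omega}^\Omega\big(H^2+\ell^2H'^2\big)\lesssim\ell H_*^2.\tag{12}$$

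Write $H(t)/\sqrt J=\sum_ja_je^{\mathrm i\pi jt/\Omega}$. The $a_j$ are real because $H$ is even. We have $\sum_j(1+(\pi\ell j/\Omega)^2)^{-1}\le1+\Omega/\ell$. The Cauchy–Schwarz inequality, Parseval's identity and (12) then give

$$\Big(\sum_j|a_j|\Big)^2\le\frac{1+\Omega/\ell}{2\Omega J}\int_{-\Omega}^\Omega\big(H^2+\ell^2H'^2\big)\lesssim\frac{H_*}\ell=\kappa(\Omega).\tag{13}$$

*Step 2: a dual element.* For $j\in\mathbb Z$ let $z_j=(\pi j/\Omega)e_1$ and

$$\zeta_j=(\partial_1+\partial_2)\phi(z_j)=-\sqrt2\,(\omega_1+\omega_2)\sin(\pi j\omega_1/\Omega+b).$$

Let $(a'_j)$ be real and absolutely summable, with $F(t)=\sum_ja_j'e^{\mathrm i\pi jt/\Omega}$. Averaging over $b$ and $\omega_2$ shows that for $s\ge0$,

$$\mathbb E\Big[\big(\textstyle\sum_ja'_j\zeta_j\big)^2;\,|\omega_1|>s\Big]=\displaystyle\int_{|t|>s}\rho\,|F|^2.\tag{14}$$

Put $Z=\sum_ja_j\zeta_j$. This is the dual function familiar from cardinal interpolation [15]. Folding integrals over $\mathbb R$ onto $[-\Omega,\Omega]$ and using $PH=1$, we find

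$$\|Z\|^2=\frac1J\int_{-\Omega}^\Omega H=1,\qquad\langle Z,\zeta_j\rangle=\frac1{\sqrt J}\int_{-\Omega}^\Omega\cos\frac{\pi jt}\Omega\,dt=0\quad(j\ne0).$$

The function $H$ is symmetric about $\Omega$, so $H\asymp H_*$ on $[\Omega,\Omega+\ell]$. By (12) and (14),

$$\mathbb E[Z^2;\,|\omega_1|>\Omega]\gtrsim\ell\rho(\Omega)H_*^2/J\asymp1.\tag{15}$$

*Step 3: coupling $Z$ to $y_1$.* Let $U=\partial_3\phi(0)/\sqrt m$, a unit vector, and let

$$\beta=\langle y_1,U\rangle=\mathbb E[Ve^{-V/2}]/\sqrt m>0 .$$

Both $U$ and $y_1$ are odd in $\omega_3$, so they are orthogonal to every $\zeta_j$. We tilt the direction of differentiation at the origin only:

$$g_0=a_0\zeta_0+U,\qquad g_j=a_j\zeta_j\ \ (j\ne0),\qquad g=\sum_jg_j=Z+U .$$

Each $g_j$ is a directional derivative of $\phi$ at $z_j$. Discard those that vanish. By (13), $\Lambda=\sum_j\|g_j\|$ satisfies $\Lambda^2\lesssim\kappa(\Omega)$. For a constant $\Gamma$ chosen below, let

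$$A=\Gamma\Lambda\sum_j\frac{g_j\otimes g_j}{\|g_j\|},\qquad\text{so that}\qquad\operatorname{tr}A=\Gamma\Lambda^2 .$$

The vector $y_1-\frac\beta2g$ is orthogonal to $g_j$ for every $j\ne0$. It is also orthogonal to $g$, since $\langle y_1,g\rangle=\beta$ and $\|g\|^2=2$. Hence it is orthogonal to $g_0$, and so it lies in the null space of $A$. With $f=(I+A)^{-1}g$ we obtain

$$r=y_1-\tfrac\beta2(g-f)=y_1-\tfrac\beta2Af .$$

By Cauchy–Schwarz, $\langle g,f\rangle^2\le\langle f,Af\rangle/\Gamma$. Thus

$$\|f\|^2+\langle f,Af\rangle=\langle g,f\rangle\le\langle f,Af\rangle+\frac1{4\Gamma},$$

that is, $\|f\|^2\le1/(4\Gamma)$.

*Step 4: the tail of $r$.* The vector $Af$ is a combination of the $g_j$ with bounded coefficients. It therefore equals $Z'$ plus a multiple of $U$, where $Z'=\sum_ja'_j\zeta_j$ and $\sum_j|a'_j|<\infty$. As $Af=Z+U-f$, orthogonality gives $\|Z-Z'\|\le\|f\|$. Fix $\Gamma=\Gamma(\nu)$ so large that (15) also holds for $Z'$, with a smaller constant.

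Now $r+\frac\beta2Z'$ is odd in $\omega_3$, while $Z'$ does not involve $\omega_3$. Hence, with $F$ as in (14),

$$\mathbb E[r^2;\,|\omega_1|>s]\ge\frac{\beta^2}4\int_{|t|>s}\rho\,|F|^2 .$$

Taking $s=\Omega$ proves the first claim.

Let $\nu<\infty$. The function $|F|^2$ has period $2\Omega$, and $\rho(t)\asymp|t|^{1-2\nu}$ varies by a bounded factor over any period beyond $\Omega$. So for all $s\ge\Omega$,

$$\int_{|t|>s}\rho\,|F|^2\asymp\frac{s^{2-2\nu}}\Omega\int_{-\Omega}^\Omega|F|^2 .$$

Comparing $s=\sqrt u\,\Omega$ with $s=\Omega$ proves the second claim. ∎

## D Lower Bound in Theorem 1

For $\tau\ge\tau_0$ choose $\Omega\ge\Omega_0$ with $C_1\kappa(\Omega)=\tau/2$, and take $A$ and $r$ from Lemma 8. Note that $\|r\|\le1$.

The finite partial sums of $A$ converge to $A$ in norm. By Lemma 7, $r$ is therefore a limit in $\mathcal H$ of variables $v^\top\psi$, taken from instances of energy at most $\tau$, with $\|v\|^2=3/(2N)$. Passing to the limit in Lemma 4 gives

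$$\operatorname{Err}(\tau,d)\ge\tfrac1{12}\,\mathbb E[(r^2-2)h]\qquad\text{whenever }0\le h\le1\text{ and }\mathbb Eh^2\le1/d.\tag{16}$$

Let $\mathcal B_u=\{\omega_1^2>u\Omega^2\}$. By (11), $\tau\Omega^2\asymp d_*$. Hence

$$\Pr(\mathcal B_1)\asymp\ell\gamma(\Omega)\asymp\frac1{\Omega^2\kappa(\Omega)}\asymp\frac1{d_*}.$$

For $\nu<\infty$ we also have $\Pr(\mathcal B_u)\asymp u^{-\nu}/d_*$ for all $u\ge1$. After enlarging $\tau_0$, Lemma 8 thus gives $\mathbb E[r^2-2;\mathcal B_1]\gtrsim1$. For $\nu<\infty$ it gives $\mathbb E[r^2-2;\mathcal B_u]\gtrsim u^{1-\nu}$ for all $u\ge1$.

Let $\eta_0=\eta_0(\nu)>0$ be small. The function $h=\eta_0\min\{1,\sqrt{d_*/d}\}\,1_{\mathcal B_1}$ is admissible in (16), and yields

$$\operatorname{Err}(\tau,d)\gtrsim\min\{1,\sqrt{d_*/d}\}.$$

This proves the lower bound if $\nu>2$ or $d\le d_*$.

If $\nu\le2$ and $d>d_*$, take $\lambda$ and $Q$ from Section A, and set

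$$h=\eta\Big(1_{\mathcal B_1}+\int_1^\lambda1_{\mathcal B_u}\,du\Big),\qquad\eta=\eta_0\sqrt{\frac{d_*}{dQ}} .$$

By (9), $h^2\le\eta^2\lambda^2=\eta_0^2\lambda^{2-\nu}/Q\lesssim\eta_0^2$. Moreover,

$$\mathbb Eh^2=\eta^2\Big(\Pr(\mathcal B_1)+\int_1^\lambda2u\Pr(\mathcal B_u)\,du\Big)\lesssim\frac{\eta^2Q}{d_*}=\frac{\eta_0^2}d .$$

So $h$ is admissible for small $\eta_0$. Then (16) and (9) give $\operatorname{Err}(\tau,d)\gtrsim\eta Q\asymp\Psi_\nu(d_*/d)$. ∎

## E Proof of Theorem 6, Part 2

We use an averaging argument of the kind behind leverage bounds for Fourier-sparse functions [16].

**Lemma 9** *Let $\mathcal V$ be a space of real sequences indexed by $\mathbb Z$, invariant under all shifts and of dimension at most $2d$. Then for every $a\in\mathcal V$ and $n\ge0$,*

$$a_0^2\le\frac{2d}{n+1}\sum_{|j|\le n}a_j^2 .$$

**Proof** The orthogonal projection onto the restriction of $\mathcal V$ to $\{0,\dots,n\}$ has trace at most $2d$. Some diagonal entry, say the $i$th, is therefore at most $2d/(n+1)$. Thus $a_i^2\le\frac{2d}{n+1}\sum_{j=0}^na_j^2$ for all $a\in\mathcal V$. Apply this to the shifted sequence $(a_{j-i})_j$. ∎

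*The instance.* The vectors $U_j=\partial_3\phi(je_1)/\sqrt m$ have unit norm. Fix $\delta=\delta(\nu)$ so small that $\|y_\delta-\eta U_0\|\le\eta/10$, where $\eta=\delta\sqrt m$. Apply Lemma 7 to

$$g_j=U_j/\beta_n\quad(|j|\le n),\qquad\beta_n=\sqrt{2(2n+1)/\tau},$$

so that $\operatorname{tr}A=\tau/2$. The inner product $\langle U_i,U_j\rangle=\mathbb E[Ve^{-V(i-j)^2/2}]/m$ tends to $0$ as $|i-j|\to\infty$. Hence the Hilbert–Schmidt norm of $A$ tends to $0$ as $n\to\infty$. For fixed $n$, as $\varepsilon\to0$,

$$v^\top\widetilde Kv=\langle v^\top\psi,v^\top\varphi\rangle\to\langle(I+A)^{-1}y_\delta,y_\delta\rangle .$$

For a function $f$ with vector of data values $\mathbf f$, let $\mathcal L_j(f)$ be the inner product of $\mathbf s$ with the block of $M^{1/2}\mathbf f$ on the active cluster at $je_1$. Then $\sum_{|j|\le n}\mathcal L_j(f)^2\le\mathbf f^\top M\mathbf f$, and $\mathcal L_0(\phi)\to g_0$ by (10). The active clusters are translates of each other, so $\mathcal L_j(f)=\mathcal L_0(f(\cdot+je_1))$. We use this formula to define $\mathcal L_j$ for all $j\in\mathbb Z$.

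Define $v'\in\mathbb R^N$ by $v'^\top\mathbf f=v^\top\mathbf f-\eta\beta_n\mathcal L_0(f)$. Then $v'^\top\varphi\to y_\delta-\eta U_0$. Choosing $n$ large and then $\varepsilon$ small, we obtain an instance of energy at most $\tau$ with

$$v^\top\widetilde Kv\ge(0.8\eta)^2,\qquad v'^\top Kv'\le(0.2\eta)^2.\tag{17}$$

*The error of a scheme.* Let $\Phi$ be an unbiased Fourier scheme with sinusoids $f_1,\dots,f_d$. By (2),

$$\sqrt{v^\top\overline Kv}=\max\big\{v^\top\Phi a:\ \|a\|^2+a^\top\Phi^\top M\Phi a\le1\big\}.$$

Take a feasible $a$ and let $f=\sum_ia_if_i$. This function lies in a translation-invariant space of dimension at most $2d$. Lemma 9, applied to $(\mathcal L_j(f))_j$, gives $\mathcal L_0(f)^2\le2d/(n+1)$, and so $\beta_n^2\mathcal L_0(f)^2\le8d/\tau$. Consequently

$$\sqrt{v^\top\overline Kv}\le\eta\sqrt{8d/\tau}+\|\Phi^\top v'\| .$$

For $d\le\tau/200$ the first term is at most $0.2\eta$. Unbiasedness and (17) give $\mathbb E\|\Phi^\top v'\|^2\le(0.2\eta)^2$. By Markov's inequality, the second term is at most $0.4\eta$ with probability at least $3/4$. On that event $v^\top(\widetilde K-\overline K)v\ge0.28\,\eta^2$. Since $\|v\|^2=3/(2N)$,

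$$\mathbb E\|\overline K-\widetilde K\|\ge\tfrac34\cdot\tfrac23\cdot0.28\,\eta^2N=0.14\,\eta^2N .\qquad∎$$
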